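\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Semicircle law of Tyler's M-estimator at an arbitrary center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frahm and Glombek proved a semicircle law for Tyler's M-estimator when the dimension $d$ and the sample size $n$ grow with $d/n\to0$ and the true center of the population is known. We remove the last assumption. For every spherical population, and simultaneously for all points used as the center, the estimator equals a fixed random matrix plus a positive semidefinite matrix of rank at most one, up to an error $O(d/n+\log^2d/\sqrt n)$. Hence the semicircle law holds almost surely for every location estimate, consistent or not, and only the largest eigenvalue can leave its support. No moments or inverse moments are needed. Over the class of generalized spherical populations, the law holds at every center if and only if $n=o(d^4/\log d)$. The corresponding threshold for the edges of the spectrum is $n\asymp d^3/\log^2d$.
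\end{abstract}

\end{frontmatter}

\section{Introduction}

Many procedures of multivariate statistics depend on the data through the eigenvalues of a scatter matrix, and random matrix theory describes these eigenvalues when the dimension is large. For a $d\times d$ matrix $A$ with real eigenvalues $\lambda_1(A)\le\dots\le\lambda_d(A)$, let
$$F^A(x)=\frac1d\,\#\{i:\lambda_i(A)\le x\}$$
be its empirical spectral distribution function (ESD). The limit that concerns us is the semicircle law of \citet{wigner},
$$\mathrm dw(x)=\frac1{2\pi}\sqrt{4-x^2}\,\id_{[-2,2]}(x)\,\mathrm dx .$$
We denote its $i/d$-quantile by $w_i\in[-2,2]$ and, given a sample size $n$, write
$$A^*=\sqrt{n/d}\,(A-I).$$
Let $S_X$ be the sample covariance matrix of $n$ vectors with i.i.d.\ standardized entries. Its ESD tends to the law of \citet{mp} if $d/n$ has a positive limit. If $d\to\infty$, $d/n\to0$ and the entries have four moments, the ESD of $S_X^*$ tends to $w$ \citep{baiyin}.

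The M-estimator $T$ of \citet{tyler} has the same behavior without moment conditions. Using an expansion of \citet{dumbgen}, \citet{fg} showed for generalized spherical populations and $d/n\to0$ that, in probability, the ESD of $T^*$ tends to $w$ and its extreme eigenvalues tend to $\pm2$. They asked for almost sure convergence. \citet{zcs} proved the Mar\v cenko-Pastur law for $T$ when $d/n\to y\in(0,1)$. Non-asymptotic bounds are due to \citet{fm} and \citet{rkn}, and \citet{lr} obtained the optimal order $\sqrt{d/n}$ for the error in spectral norm.

In all of these results the data are centered at the true location $\mu$. For $S_X$ this hardly matters, since a change of center is a perturbation of rank at most two. Tyler's estimator weights each observation by its inverse squared distance from the center, so a change of center alters every weight, possibly by an unbounded factor. Plug-in estimates of $\mu$ were studied by \citet{tyler} in fixed dimension and by \citet{dumbgen} in growing dimension. The related spatial sign covariance matrix with estimated location is treated by \citet{dvt} and \citet{lwyz}. These analyses need an estimate close to $\mu$, and they restrict the mass of the population near $\mu$, typically through inverse moments.

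We show that the semicircle law needs neither condition. For a spherical population, a wrong center affects $T$ only through one positive spike, up to a negligible error. This holds for all centers at once, however far from $\mu$ they lie and however they depend on the data. For generalized spherical populations the semicircle law at every center persists up to a critical growth rate of $n$, which we determine. The theorem of \citet{fg}, with almost sure convergence, is the special case in which the center is $\mu$.

Section \ref{sec:tyler} defines the estimator and states the results. Section \ref{sec:proof} contains the proofs, and Section \ref{sec:outlook} lists some open questions.

\section{Tyler's M-estimator}\label{sec:tyler}

Let $(R_j,U_j)$, $1\le j\le n$, be i.i.d.\ copies of a pair $(R,U)$, where $U$ is uniform on the unit sphere of $\R^d$ and $R\ne0$ is real. We observe
$$X_j=\mu+R_jU_j .$$
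Following \citet{fg}, we call such a population \emph{generalized spherical}. It is \emph{spherical} if $R$ and $U$ are independent. The center $\mu$ and the law of $(R,U)$ may depend on $d$ in any way. Tyler's M-estimator at a center $m\notin\{X_1,\dots,X_n\}$ is a positive definite solution $T=T(m)$ of
\begin{equation}\label{tyler}
T=\frac dn\sum_{j=1}^n\frac{(X_j-m)(X_j-m)^t}{(X_j-m)^tT^{-1}(X_j-m)} .
\end{equation}
Let $\M$ be the set of those $m$ for which a solution exists. A solution exists and is unique up to a factor if every subspace of dimension $0<k<d$ contains fewer than $nk/d$ of the vectors $X_j-m$ \citep{kt88}. In a spherical sample, almost surely no affine subspace of dimension $k<d$ contains more than $k+1$ observations. So for $n>2d$ the set $\M$ consists of all points other than the observations. In the generalized spherical case our statements apply to every solution.

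A wrong center can create an arbitrarily large eigenvalue, which would dominate the trace. We therefore fix the free factor by the trimmed trace,
\begin{equation}\label{scale}
\lambda_2(T(m))+\dots+\lambda_{d-1}(T(m))=d-2 .
\end{equation}
Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm, and put
$$S=\frac dn\sum_{j=1}^nU_jU_j^t,\quad
\Delta=\frac dn+\frac{\log^2d}{\sqrt n},\quad
\eta(m)=\frac dn\sum_{j=1}^n\frac{|m-\mu|^2}{R_j^2+|m-\mu|^2}.$$
All limits refer to $d\to\infty$ with $n=n(d)$ and $d/n\to0$. Then $\Delta=o(\sqrt{d/n})$.

\begin{theorem}\label{thm1}
There is an absolute constant $C$ with the following property. Let the population be spherical, $d\ge C$ and $n\ge Cd$. With probability at least $1-C\exp(-d)$, for every $m\in\M$ there is a vector $g=g(m)$ such that
\begin{equation}\label{main}
\|T(m)-S-gg^t\|\le C\Delta .
\end{equation}
It satisfies $|g|^2\ge\eta(m)/C-C\Delta$, and $|g|^2\le C(\eta(m)+\Delta)$ if $\eta(m)\le1/C$. Consequently, almost surely,
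\begin{enumerate}
\item $\displaystyle\sup_{m\in\M}\ \max_{1\le i\le d-1}|\lambda_i(T^*(m))-w_i|\to0$. In particular, uniformly in $m$, the ESD of $T^*(m)$ tends to the semicircle law, $\lambda_1(T^*(m))\to-2$ and $\lambda_{d-1}(T^*(m))\to2$;
\item $\lambda_d(T^*(m_d))\to2$ for every sequence $m_d\in\M$ with $\eta(m_d)=o(\sqrt{d/n})$.
\end{enumerate}
\end{theorem}

At $m=\mu$ the radii cancel from \eqref{tyler} and $\eta(\mu)=0$. At this point both parts therefore hold for every generalized spherical population. Moreover, if $\|T^*(m)\|$ is bounded, the scalings \eqref{scale} and $\tr T=d$ differ by a factor $1+O((nd)^{-1/2})$, which does not affect the limits. Thus Theorem \ref{thm1} contains the theorem of \citet{fg} and gives the almost sure convergence for $T^*$ that they asked for.

The first part applies to any location estimate, for instance to the mean of a multivariate Cauchy sample. The bounds on $g$ show that $\|T^*(m)-T^*(\mu)\|\to0$ exactly when $\eta(m)=o(\sqrt{d/n})$. The spike can also be avoided without any knowledge of $\mu$ or of the law of $R$, by comparing the estimators with each other in the manner of \citet{lepski}. The criterion
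$$\Psi(m)=\sup_{m'\in\M}\frac{\lambda_d(T(m')^{-1}T(m))}{\lambda_{d-1}(T(m')^{-1}T(m))}$$
depends only on the data and is affine invariant.

\begin{corollary}
Let the population be spherical and let $\hat m\in\M$ satisfy $\Psi(\hat m)\le\inf\Psi+d/n$. On the event of Theorem \ref{thm1}, $\|T(\hat m)-S\|=O(\Delta)$. Hence, almost surely, the ESD of $T^*(\hat m)$ tends to the semicircle law, $\lambda_1(T^*(\hat m))\to-2$ and $\lambda_d(T^*(\hat m))\to2$.
\end{corollary}

If $R$ may depend on $U$, a wrong center also produces a small bias. It becomes visible only for very large samples.

\begin{theorem}\label{thm2}
Let the population be generalized spherical.
\begin{enumerate}
\item If $n\log d/d^4\to0$, then almost surely
$$\sup_{m\in\M}\ \sup_x|F^{T^*(m)}(x)-w(x)|\to0 .$$
\item If $n\log^2d/d^3\to0$, then almost surely
$$\sup_{m\in\M}\ \max_{2\le i\le d-1}|\lambda_i(T^*(m))-w_i|\to0 .$$
\item If $n\log d/d^4\not\to0$, there are generalized spherical populations and non-random points $m$ with $\Prob(m\in\M)\to1$ such that the ESD of $T^*(m)$ does not tend to $w$ in probability. If $n\log^2d/d^3$ is unbounded, there are such populations and points for which $\lambda_2(T^*(m))\to-\infty$ in probability along a subsequence.
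\end{enumerate}
\end{theorem}

\section{Proof of the theorems}\label{sec:proof}

We take $\mu=0$. The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are absolute as well, and for matrices this symbol refers to the spectral norm. Inequalities between symmetric matrices refer to the Loewner order, and $\|\cdot\|_1$ is the nuclear norm. We assume that
$$\delta=\frac dn+\frac1d$$
is smaller than a suitable absolute constant. Note that
$$\sqrt\delta\,\sqrt{d/n}\le\Delta\le C\sqrt{d/n}.$$
Averages over the sample are written $\av a=n^{-1}\sum_ja_j$. For a unit vector $e$ we put
$$P=I-ee^t,\quad p=d-1,\quad z_j=e^tU_j,\quad Z_j=PU_j,\quad W_j=Z_j/|Z_j|,$$
where $W_j$ is any unit vector in $e^\perp$ if $Z_j=0$. A matrix $H=PHP$ is regarded as an operator on $e^\perp$ when we speak of its inverse or its eigenvalues.

The idea is to project along the direction of $m$. This removes the centering error and turns \eqref{tyler} into a weighted equation of the same type, in which only a fraction $1/d$ of the total weight is missing, whatever $m$ and the radii are. The first three propositions exploit this for arbitrary radii. The other three show that, for independent radii, the missing weight has almost no effect outside the direction of $m$.

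In the first proposition, \eqref{l2} is a quantitative relative of the $\infty$-expansion property of \citet{lr}. Bounds like \eqref{trim} and \eqref{trimH} are known as resilience in robust statistics \citep{scv}.

\begin{prop}\label{p1}
With probability at least $1-C\exp(-d)$ the following holds. Any $d$ of the $U_j$ are linearly independent, and $\|S-I\|\le C\sqrt{d/n}$. For all unit vectors $v$, all symmetric $H$ with $\tr H=0$ and $\|H\|\le1$, all index sets $J$ of size $k\ge1$ and all $a\in\R^n$,
\begin{align}
\textstyle d\sum_{j\in J}(v^tU_j)^2&\le C\big(d+k\log(3n/k)\big),\label{subv}\\
\textstyle d\sum_{j\in J}(U_j^tHU_j)^2&\le C\big(d^2+k\log(3n/k)\big),\label{subH}\\
d\av{|a|(v^tU)^2}&\le C\big(\av{a^2}^{1/2}+(d/n)\textstyle\max_j|a_j|\big).\label{l2}
\end{align}
If $\max_j|a_j|\le1$ and $\av{|a|}\le\varepsilon\le1$, then
\begin{align}
d\av{|a|(v^tU)^2}&\le C\big(d/n+\varepsilon\log(3/\varepsilon)\big),\label{trim}\\
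\av{|a|\,|U^tHU|}&\le C\big(\sqrt{\varepsilon d/n}+\varepsilon\sqrt{\log(3/\varepsilon)/d}\,\big).\label{trimH}
\end{align}
For every unit vector $e$, the five inequalities also hold with $W_j$ in place of $U_j$ if $v\perp e$ and $H=PHP$.
\end{prop}

\begin{proof}
The bound on $S$ is the usual estimate for isotropic sub-Gaussian vectors \citep[Theorem 4.6.1]{vershynin}. The functions $f(U)=v^tU$ and $f(U)=U^tHU$ are centered and $2$-Lipschitz. Concentration on the sphere \citep[Theorem 5.1.4]{vershynin} gives $\E\exp(cdf(U)^2)\le2$, so that
$$\Prob\Big(d\sum_{j\in J}f(U_j)^2>s\Big)\le2^k\exp(-cs).$$
The square root of this sum is a seminorm in $v$, respectively $H$. It thus suffices to bound it on a $1/2$-net of the unit ball, which has at most $5^d$, respectively $5^{d^2}$, points. A union bound over the net, the at most $(3n/k)^k$ sets $J$ and $k$ proves \eqref{subv} and \eqref{subH}. Both carry over to $W_j$ because
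$$(v^tW_j)^2\le(v^tU_j)^2+z_j^2,\qquad|W_j^tHW_j-U_j^tHU_j|\le z_j^2\le|z_j| .$$

Let $a_{(1)}\ge\dots\ge a_{(n)}$ be the ordered values of $|a_j|$. Since $k\log(3n/k)\le\sum_{j\le k}\log(3n/j)$, summation by parts in \eqref{subv} gives
$$d\sum_j|a_j|(v^tU_j)^2\le C\Big(da_{(1)}+\sum_ja_{(j)}\log\frac{3n}j\Big).$$
The last sum is at most $Cn\av{a^2}^{1/2}$ by the Cauchy-Schwarz inequality. Under the conditions of \eqref{trim} it is at most $\int_0^{\varepsilon n}\log(3n/s)\,\mathrm ds$. This proves \eqref{l2} and \eqref{trim}. In the same way \eqref{subH} gives $d\av{|a|(U^tHU)^2}\le C(d^2/n+\varepsilon\log(3/\varepsilon))$, and the Cauchy-Schwarz inequality yields \eqref{trimH}. These steps apply equally to $W_j$.
\end{proof}

\begin{prop}\label{p2}
Almost surely, $\max_{1\le i\le d}|\lambda_i(S^*)-w_i|\to0$.
\end{prop}

\begin{proof}
Let $\chi_j^2$ be independent chi-square variables with $d$ degrees of freedom, independent of the $U_j$. The matrix $G$ with columns $\chi_jU_j$ is standard Gaussian. Put $S_G=GG^t/n$, and condition on $U_j$ as in Proposition \ref{p1}. For a unit vector $v$ and $a_j=d(v^tU_j)^2\le d$, inequality \eqref{l2} implies $\av{a^2}\le C(1+d^2/n)$. Bernstein's inequality for $v^t(S_G-S)v=\av{a(\chi^2/d-1)}$ and a $1/4$-net of vectors $v$ give
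$$\|S_G-S\|\le C(n^{-1/2}+d/n)$$
with probability at least $1-\exp(-d)$. So it suffices to treat $S_G$.

The singular values $\sigma_i$ of $G$ satisfy
$$\Prob\big(\max_i|\sigma_i-\sqrt n|>\sqrt d+s\big)\le2\exp(-s^2/2)$$
\citep[Theorem II.13]{ds}. Hence, almost surely, $\limsup\|S_G^*\|\le2$ and $\lambda_i(S_G^*)=2(\sigma_i-\sqrt n)/\sqrt d+o(1)$ uniformly in $i$. Let $f$ be bounded and $1$-Lipschitz. By \citet{baiyin}, $d^{-1}\sum_if(2(\sigma_i-\sqrt n)/\sqrt d)$ tends to $\int f\,\mathrm dw$ in probability. This average is a $(2/d)$-Lipschitz function of $G$. By Gaussian concentration and the Borel-Cantelli lemma it converges almost surely, however the samples for different $d$ are coupled. So the ESD of $S_G^*$ tends to $w$. The claim follows because $w$ is continuous and strictly increasing on $[-2,2]$.
\end{proof}

Now fix $m\in\M$ and a unit vector $e$ with $m=-|m|e$. Equation \eqref{tyler} is unchanged if $X_j-m$ is replaced by
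$$Y_j=U_j+(|m|/R_j)\,e,$$
and $PY_j=Z_j$. Let $T$ be the multiple of $T(m)$ for which $A=PTP$ has trace $p$. We split off the direction $e$ by block inversion, as \citet{kt91} do when they relate location-scatter estimation to scatter estimation in one more dimension:
$$T^{-1}=A^{-1}+\beta\beta^t,\qquad\kappa=(e^tT^{-1}e)^{1/2},\qquad\beta=T^{-1}e/\kappa=\gamma+\kappa e,$$
where $\gamma\perp e$. Put
$$r_j=\beta^tY_j,\quad q_j=W_j^tA^{-1}W_j,\quad y_j=\frac1{q_j}-1,\quad b_j=\frac{r_j^2}{|Z_j|^2q_j+r_j^2},$$
and $h=\|A-P\|$. The denominator of $b_j\in[0,1]$ is $Y_j^tT^{-1}Y_j$. Multiply \eqref{tyler} on both sides by $P$, and then by $\beta$. As $\beta^tT\beta=1$, we get
\begin{equation}\label{weighted}
A=d\av{(1-b)(1+y)WW^t},\qquad\av b=1/d .
\end{equation}
By Cauchy's interlacing theorem,
\begin{equation}\label{interlace}
\lambda_{i-1}(A)\le\lambda_i(T)\le\lambda_i(A),\qquad2\le i\le d-1 .
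\end{equation}

The next proposition locates $A$ by a fixed point theorem and a uniqueness argument, a combination that \citet{zcs} use for the weights of Tyler's estimator. The uniqueness argument is the classical one of \citet{tyler}.

\begin{prop}\label{p3}
On the event of Proposition \ref{p1}, for all radii and all $m\in\M$,
$$h\le C\Big(\sqrt{\frac dn}+\frac{\log d}d\Big),\qquad\max_j|y_j|\le Ch,\qquad\av{y^2}^{1/2}\le C\sqrt\delta\,h .$$
Further, $T(m)=(1+O(h/d))\,T$.
\end{prop}

\begin{proof}
Keep the $b_j$ fixed. The matrix $A_0=d\av{(1-b)WW^t}$ has trace $p$. We have $PSP=d\av{(1-z^2)WW^t}$ and $\av{|z^2-b|}\le3/d$, so \eqref{trim} gives
\begin{equation}\label{A0}
\|A_0-PSP\|\le C\Big(\frac dn+\frac{\log d}d\Big).
\end{equation}
Hence $\|A_0-P\|\le h_0:=C(\sqrt{d/n}+\log d/d)$, and $h_0\le C\sqrt\delta$. Let $\mathcal K$ be the set of symmetric operators $\tilde A$ on $e^\perp$ with trace $p$ and $\tilde h=\|\tilde A-P\|\le2h_0$. For $\tilde A\in\mathcal K$,
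$$\tilde y_j:=(W_j^t\tilde A^{-1}W_j)^{-1}-1=W_j^t(\tilde A-P)W_j+O(\tilde h^2).$$
By \eqref{subH} with $k=n$,
\begin{equation}\label{ytilde}
\max_j|\tilde y_j|\le C\tilde h,\qquad\av{\tilde y^2}^{1/2}\le C\sqrt\delta\,\tilde h .
\end{equation}
By \eqref{l2}, the matrix $\Phi(\tilde A)=d\av{(1-b)(1+\tilde y)WW^t}$ is within $C\sqrt\delta\,h_0$ of $A_0$. The same is then true of $p\,\Phi(\tilde A)/\tr\Phi(\tilde A)$, which therefore lies in $\mathcal K$. By Brouwer's theorem, $\Phi(\tilde A)$ is a multiple of $\tilde A$ for some $\tilde A\in\mathcal K$. Since $\tr(\tilde A^{-1}\Phi(\tilde A))=d\av{1-b}=p$, in fact $\Phi(\tilde A)=\tilde A$.

We claim that $A=\tilde A$. Let $\lambda$ be the largest eigenvalue of $N=\tilde A^{-1/2}A\tilde A^{-1/2}$ and $\Pi$ its eigenprojection. Let $\tilde W_j$ be the unit vector in the direction of $\tilde A^{-1/2}W_j$. The equations $\Phi(\tilde A)=\tilde A$ and \eqref{weighted} give
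$$0=\tr\big(\Pi(\lambda P-N)\big)=d\Big\langle(1-b)\,|\Pi\tilde W|^2\Big(\lambda-\frac1{\tilde W^tN^{-1}\tilde W}\Big)\Big\rangle .$$
All terms are non-negative, and $b_j<1$ if $Z_j\ne0$. For such $j$ the vector $\tilde W_j$ thus lies in the kernel or the range of $\Pi$. If $\Pi\ne P$, all $U_j$ lie in the union of two proper subspaces of $\R^d$, which is impossible for $n>2d$. So $A=\lambda\tilde A$, and $\lambda=1$ by the traces.

The three bounds now follow from $A\in\mathcal K$ and \eqref{ytilde}. By \eqref{interlace} the trimmed trace of $T$ is $d-2+O(h)$, which gives the last assertion.
\end{proof}

For Theorem \ref{thm1} we need a maximal inequality. It is a standard consequence of Vapnik-Chervonenkis theory, compare \citet{gg}. We include the argument because our summands are not identically distributed.

\begin{prop}\label{p4}
Let $\Theta\subset\R^{4d}$ be countable, and let $f_j=f_j(U_j;\tau)$ satisfy $|f_j|\le\Lambda$ and $\av{\E f^2}\le\sigma^2\le\Lambda^2$ for all $\tau\in\Theta$. Suppose that, for fixed $j,u,s$, the condition $f_j(u;\tau)>s$ is a Boolean combination of at most $C$ polynomial inequalities in $\tau$ of degree at most $C$. Put $\ell=\log(3\Lambda/\sigma)$. With probability at least $1-\exp(-d)$,
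$$\sup_{\tau\in\Theta}|\av{f-\E f}|\le C\big(\sigma\sqrt{d\ell/n}+\Lambda d\ell/n\big).$$
\end{prop}

\begin{proof}
The subgraphs of the functions $(j,u)\mapsto f_j(u;\tau)$ have VC dimension at most $Cd$ \citep[Theorem 2.2]{gj}. So the $L^2$ covering number of the class at radius $s\le\Lambda$ is at most $(C\Lambda/s)^{Cd}$ for every probability measure \citep[Theorem 2.6.7]{vw}. Let $Q=\E\sup_\tau|\av{\epsilon f}|$ with independent random signs $\epsilon_j$, and $\hat\sigma^2=\sup_\tau\av{f^2}$. Dudley's entropy bound gives $Q\le C\sqrt{d\ell/n}\;\E\max(\sigma,\hat\sigma)$. Symmetrization and contraction give $\E\hat\sigma^2\le\sigma^2+C\Lambda Q$. Solving for $Q$ and symmetrizing once more, we obtain the asserted bound for the mean of the supremum. By Talagrand's inequality for independent summands \citep{massart}, the supremum exceeds twice its mean plus $C(\sigma\sqrt{s/n}+\Lambda s/n)$ with probability at most $\exp(-s)$. Take $s=d$.
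\end{proof}

Until the corollary is proved, the population is spherical and we condition on the radii. The functions
$$\varphi(t)=\frac{t^2}{1+t^2},\qquad\psi(t)=\frac t{1+t^2}$$
have bounded derivatives of every order and satisfy
\begin{gather*}
\psi^2+\varphi'^2+|\psi'-1|+|\varphi''-2|\le C\varphi,\qquad\varphi(t+x)\le2\varphi(t)+2x^2,\\
\min(1,s^2)\,\varphi(t)\le\varphi(st)\le\max(1,s^2)\,\varphi(t).
\end{gather*}
In the next two propositions, the unit vector $e$, the vector $\beta=\gamma+\kappa e$ with $\gamma\perp e$, and a number $\alpha\ge0$ are free parameters. They are held fixed in expectations. Put
$$t_j=\alpha/R_j,\quad x_j=\beta^tU_j,\quad r_j=t_j+x_j,\quad\theta=d\av{\varphi(t)},\quad L=P+e\beta^t,$$
and
$$V_j=\frac{Z_j+r_je}{|Z_j+r_je|},\qquad\hat S=d\av{VV^t}.$$
For $\alpha=\kappa|m|$ this agrees with the earlier definition of $r_j$.

\begin{prop}\label{p5}
With probability at least $1-C\exp(-d)$ the following holds for all parameters for which the $V_j$ are defined and $\av{\varphi(r)}\le2/d$. We have $|\beta|\le C$, $\theta\le C$ and
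$$\hat S=\E\hat S+L(S-I)L^t+\xi e^t+e\xi^t+O(\Delta)$$
for a vector $\xi$ with $|\xi|^2\le C(\theta+\Delta)\Delta$.
\end{prop}

\begin{proof}
We intersect all events with that of Proposition \ref{p1}.

\emph{Bounds on the parameters.} For $|\beta|=1$, the symmetry of $x_j$ gives $\E\varphi(\sqrt d\,r_j)\ge\frac12\E\varphi(\sqrt d\,x_j)\ge c$. Proposition \ref{p4} with $\sigma=\Lambda=1$ shows that $\av{\varphi(\sqrt d\,r)}\ge c/2$ for all such $\beta$ and all $\alpha$. Here and below we apply that proposition to a countable dense set of parameters and extend by continuity. After rescaling,
\begin{equation}\label{smallball}
\av{\varphi(\alpha/R+\beta^tU)}\ge c\min(1,|\beta|^2/d)\qquad\text{for all }\alpha\ge0,\ \beta\in\R^d .
\end{equation}
So $\av{\varphi(r)}\le2/d$ implies $|\beta|\le C$, and then $\theta\le2d\av{\varphi(r)}+2\beta^tS\beta\le C$. From now on we consider the non-random set of all parameters that satisfy these two bounds.

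\emph{Expansion.} Note that $LU_j=Z_j+x_je$, and define
$$G_j=LU_jU_j^tL^t+\psi(t_j)(Z_je^t+eZ_j^t)+\big(\varphi(t_j)+\varphi'(t_j)x_j\big)ee^t .$$
For a unit vector $u$ let $f_j=d\,u^t(V_jV_j^t-G_j)u$ and $\omega_j=(z_j^2+x_j^2+(u^tZ_j)^2)^{1/2}$. We claim that
\begin{equation}\label{rem}
|f_j|\le Cd\,\omega_j^2\big(\varphi(t_j)+\omega_j^2\big).
\end{equation}
Drop the index. If $z^2>1/2$, the claim holds because $VV^t$ and $G$ are bounded. Otherwise
$$\zeta:=\frac1{1-z^2+r^2}=\frac1{1+r^2}+O\Big(\frac{z^2}{(1+r^2)^2}\Big).$$
By Taylor's formula at $t$, the coefficients of $ZZ^t$, $Ze^t+eZ^t$ and $ee^t$ in $VV^t-G$ are
\begin{align*}
\zeta-1&=O\big(\varphi(r)+z^2\big),\\
\zeta r-\psi(t)-x&=O\big(z^2\varphi(r)^{1/2}+|x|(\varphi(t)+x^2)\big),\\
\zeta r^2-\varphi(t)-\varphi'(t)x-x^2&=O\big(z^2\varphi(r)+x^2(\varphi(t)+x^2)\big).
\end{align*}
They are bounded by $C(\varphi(t)+\omega^2)$ times $1$, $\omega$ and $\omega^2$, respectively. As $|u^tZ|\le\omega$, this proves \eqref{rem}.

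\emph{The remainder.} We show that $|\av{f-\E f}|\le C\Delta$ for all parameters and all $u$. The quantity $\omega_j^2$ is a sum of three squares of bounded linear forms in $U_j$. Hence $\omega_j\le C$, $\av{\omega^2}\le C/d$ and $\E\exp(cd\omega_j^2)\le2$. With \eqref{rem} and $\av{\varphi(t)}\le C/d$ we get
$$\av{\E|f|}\le C/d,\qquad\av{\E f^2}\le C/d .$$
If $n\le d^2$, it suffices to note that $\av{|f|}\le C(d/n+\log d/d)$ by \eqref{rem} and \eqref{trim}.

If $n>d^2$, truncate $f_j$ at $\pm\Lambda$, where $\Lambda=C_1\min(d,\log n)$ and $C_1$ is a large absolute constant. Since $|f_j|\le Cd\omega_j^2\le Cd$, this changes nothing if $d\le\log n$. Otherwise $\E(|f_j|-\Lambda)^+\le C/n$, and \eqref{subv}, applied to $J=\{j:|f_j|>\Lambda\}$, gives $\sum_j(|f_j|-\Lambda)^+\le Cd$. So truncation changes $\av{f-\E f}$ by $O(d/n)$. Each $f_j$ is a rational function of bounded degree of $(e,u,\beta,\alpha)$. Proposition \ref{p4} therefore applies to the truncated functions, with $\sigma^2=C/d$ and $\ell\le C\log d$. For $n>d^2$ it gives the bound
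$$C\Big(\sqrt{\frac{\log d}n}+\frac{d\log d\,\log n}n\Big)\le C\,\frac{\log^2d}{\sqrt n}.$$

\emph{The linear terms.} We have $d\av{G-\E G}=L(S-I)L^t+\xi e^t+e\xi^t$ with
$$\xi=dP\av{\psi(t)U}+\tfrac d2\big(\beta^t\av{\varphi'(t)U}\big)e .$$
For fixed $a\in\R^n$, the sub-Gaussian tail bound and a net give $|\sum_ja_jU_j|\le C|a|\sqrt{1+s/d}$ with probability at least $1-\exp(-s)$. The curve $\alpha\mapsto(\varphi(t_j),\psi(t_j),\varphi'(t_j))_{j\le n}$ has $\ell^1$-length at most $Cn$, because each coordinate has bounded variation. So $Cn$ of its points approximate all others within $\ell^1$-distance one. Use the tail bound at these points with $s=d+\log(Cn)$. For all $\alpha$ we obtain
$$\Big|\sum_j\psi(t_j)U_j\Big|^2+\Big|\sum_j\varphi'(t_j)U_j\Big|^2\le C\Big(1+\sum_j\varphi(t_j)\Big)\Big(1+\frac{\log n}d\Big).$$
Thus $|\xi|^2\le C(\theta+d/n)(d+\log n)/n\le C(\theta+\Delta)\Delta$.
\end{proof}

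\begin{prop}\label{p6}
If $|\beta|\le C$ and $\theta\le C$, there is a number
\begin{equation}\label{M}
M=\kappa^2+\theta+O\big((|\kappa^2-1|+\theta)/d\big)
\end{equation}
such that
\begin{gather*}
P(\E\hat S)P=\frac{d-M}p\,P+O(|\gamma|^2),\qquad P(\E\hat S)e=\gamma+O(|\gamma|/\sqrt d),\\
e^t(\E\hat S)e=M+O(|\gamma|^2).
\end{gather*}
\end{prop}

\begin{proof}
Let $s_j=(t_j+\kappa z_j)/|Z_j|$ and $M=d\av{\E\varphi(s)}$. We drop the index again. For all real $a$ and $x$,
$$\big|\tfrac12\big(\varphi(a+x)+\varphi(a-x)\big)-\varphi(a)-\varphi(x)\big|\le C\varphi(a)x^2 .$$
Indeed, the expression inside the bars and its first derivative in $x$ vanish at $x=0$, and its second derivative is $\frac12(\varphi''(x+a)+\varphi''(x-a))-\varphi''(x)=O(\min(1,a^2))$. We apply this with $a=t/|Z|$ and $x=\kappa z/|Z|$. The sign of $z$ is symmetric and independent of $|Z|$. Also $\varphi(t)\le\varphi(t/|Z|)\le\varphi(t)/|Z|^2$ and $\E(z^2/|Z|^4)\le C/d$. Therefore
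$$\E\varphi(s)=\E\varphi(\kappa z/|Z|)+\big(1+O(1/d)\big)\varphi(t).$$
From $|Z|^2=1-z^2$ we get
$$\varphi(\kappa z/|Z|)=\kappa^2z^2-(\kappa^2-1)z^2\varphi(\kappa z/|Z|),\qquad\varphi(\kappa z/|Z|)\le Cz^2 .$$
As $\E z^2=1/d$ and $\E z^4\le3/d^2$, this proves \eqref{M}. In particular $M\le C$.

With $\rho=r/|Z|=s+\gamma^tW$ we have
$$VV^t=(1-\varphi(\rho))WW^t+\psi(\rho)(We^t+eW^t)+\varphi(\rho)ee^t .$$
The vector $W$ is uniform on the unit sphere of $e^\perp$ and independent of $s$. Expand $\varphi(\rho)$ and $\psi(\rho)$ at $s$ to first order, with remainder $O((\gamma^tW)^2)$. Terms that are odd in $W$ have mean zero. This gives the two diagonal blocks, and
$$P(\E\hat S)e=\frac dp\av{\E\psi'(s)}\,\gamma+O(|\gamma|^2/\sqrt d),$$
because $\E[(\gamma^tW)^2|v^tW|]\le C|\gamma|^2d^{-3/2}$ for unit vectors $v$. Finally, $\av{\E\psi'(s)}=1+O(M/d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
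We work on the events of Propositions \ref{p1} and \ref{p5}. For $m\in\M$ take $e$, $T$, $A$ and $\beta$ as in \eqref{weighted}, and $\alpha=\kappa|m|$. Since $q_j\le2$, we have $\av{\varphi(r)}\le2\av b=2/d$. So Propositions \ref{p5} and \ref{p6} apply, and $\|L\|\le C$. Put
$$D=\Delta+\sqrt\delta\,h,\qquad D'=D+\sqrt{\theta D},$$
and call a symmetric matrix $E$ \emph{negligible} if
$$\|PEP\|\le CD,\qquad|PEe|\le CD',\qquad|e^tEe|\le C(D'+\sqrt\delta\,\theta).$$

As $T\beta=e/\kappa$, we have $LTL^t=A+ee^t$. Also $LY_j=Z_j+r_je$. Hence \eqref{tyler} reads
$$A+ee^t=\hat S+d\av{y'VV^t},\qquad1+y_j'=\frac{|Z_j|^2+r_j^2}{|Z_j|^2q_j+r_j^2},$$
and $|y_j'|\le|y_j|$. For $v\perp e$ we have $(v^tV_j)^2\le(v^tW_j)^2$. Distinguishing the cases $z_j^2\le1/2$ and $z_j^2>1/2$, we also find $(e^tV_j)^2\le C(\varphi(t_j)+x_j^2+z_j^2)$. By \eqref{l2} and Proposition \ref{p3}, the two diagonal blocks of $d\av{|y|VV^t}$ are $O(D)$ and $O(D+h\theta)$, where $h\le C\sqrt\delta$. The Cauchy-Schwarz inequality bounds the off-diagonal block of $d\av{y'VV^t}$, so this matrix is negligible. With Proposition \ref{p5},
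\begin{equation}\label{master}
A+ee^t=\E\hat S+L(S-I)L^t+\text{a negligible matrix}.
\end{equation}

We insert Proposition \ref{p6} and read \eqref{master} block by block. The off-diagonal block gives $|\gamma|\le C(\sqrt{d/n}+D')$, whence
$$|\gamma|^2\le CD,\qquad|\gamma|/\sqrt d\le CD'.$$
The block on $e^\perp$ then gives $A=\frac{d-M}pP+P(S-I)P+O(D)$. Since $\tr A=p$ and $\tr P(S-I)P=1-e^tSe=O(\sqrt{d/n})$, we have $(d-M)/p=1+O(D)$. So $A=PSP+O(D)$ and $h\le C\sqrt{d/n}+C\sqrt\delta\,h$. Consequently
$$h\le C\sqrt{d/n},\qquad D\le C\Delta .$$
The remaining entry of \eqref{master} gives $M=1+O(\theta+\sqrt{d/n})$. With \eqref{M} we get
\begin{equation}\label{kappa}
|\kappa^2-1|\le C\big(\theta+\sqrt{d/n}\big)
\end{equation}
and then $M=\kappa^2+\theta+O(\theta/d+\Delta)$. Now
$$LL^t=P+\gamma e^t+e\gamma^t+(\kappa^2+|\gamma|^2)ee^t,$$
so these estimates show that $\E\hat S-LL^t-\theta ee^t$ is negligible. By \eqref{master}, so is $E=L(T-S)L^t-\theta ee^t$. For every vector $u$ it follows that
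\begin{align*}
|u^tEu|&\le C\Delta|u|^2+C\sqrt{\theta\Delta}\,|u|\,|e^tu|+C\sqrt\delta\,\theta(e^tu)^2\\
&\le C\Delta|u|^2+\tfrac12\theta(e^tu)^2 .
\end{align*}

Given a unit vector $v$, choose $u=Pv+(e^tv)(e-\gamma)/\kappa$. Then $L^tu=v$, $e^tu=e^tv/\kappa$ and $|u|^2\le2+C(e^tv)^2/\kappa^2$. With $\nu=\theta/\kappa^2$ we obtain
$$\big|v^t(T-S)v-\nu(e^tv)^2\big|\le C\Delta+\Big(\frac\nu2+\frac{C\Delta}{\kappa^2}\Big)(e^tv)^2 .$$
If $\kappa^2\ge1/2$, then $C\Delta/\kappa^2=O(\Delta)$. Otherwise $\theta\ge c$ by \eqref{kappa}, and $C\Delta/\kappa^2\le\nu/4$. In both cases
$$\tfrac14\nu\,ee^t-C\Delta I\le T-S\le2\nu\,ee^t+C\Delta I .$$
Thus all eigenvalues of $T-S$ are at least $-C\Delta$, and all but the largest are at most $C\Delta$. Let $gg^t$ be the rank-one term of the spectral decomposition that belongs to the largest eigenvalue, or $g=0$ if this eigenvalue is negative. Then
$$\|T-S-gg^t\|\le C\Delta,\qquad\nu/4-C\Delta\le|g|^2\le2\nu+C\Delta .$$

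We have $\nu=d\av{|m|^2/(R^2+\kappa^2|m|^2)}$ and $\kappa\le C$. Hence $\nu\ge c\,\eta(m)$ and $\theta\le C\eta(m)$. If $\eta(m)$ is below a small absolute constant, then $\kappa^2\ge1/2$ by \eqref{kappa}, and $\nu\le2\eta(m)$. Passing from $T$ to $T(m)=(1+O(\Delta))T$ and rescaling $g$, we obtain \eqref{main} and the bounds on $|g|$.

By Weyl's inequalities, \eqref{main} implies
$$\lambda_i(S)-C\Delta\le\lambda_i(T(m))\le\lambda_{i+1}(S)+C\Delta,\qquad i\le d-1,$$
and $|\lambda_d(T(m))-\lambda_d(S)|\le|g|^2+C\Delta$. The two limit statements follow from Proposition \ref{p2} and the Borel-Cantelli lemma.
\end{proof}

\begin{proof}[Proof of the corollary]
As $I/2\le S\le2I$, each $T(m)$ lies between the matrices $(1\pm C\Delta)(S+gg^t)$, and $T(\mu)$ lies between $(1\pm C\Delta)S$. For any vectors $g$ and $g'$, the matrix $(S+g'g'^t)^{-1}(S+gg^t)$ has at most one eigenvalue above $1$ and at most one below $1$. So every denominator in $\Psi$ is $1+O(\Delta)$. It follows that $\Psi(\mu)\le1+C\Delta$. The choice $m'=\mu$ shows that $\Psi(m)\ge(1-C\Delta)(1+|g(m)|^2/2)$. Hence $|g(\hat m)|^2\le C\Delta$, and we conclude by \eqref{main} and Proposition \ref{p2}.
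\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The radii are arbitrary again, and we work on the event of Proposition \ref{p1}. Under the condition of either of the first two parts, $h/d=o(\sqrt{d/n})$ uniformly in $m$. By Proposition \ref{p3} and \eqref{interlace} we may then replace $T(m)$ by $T$. By \eqref{weighted},
\begin{equation}\label{diff}
A-PSP=d\av{(z^2-b)WW^t}+d\av{(1-b)yWW^t}.
\end{equation}

\emph{Part 2.} The first term is bounded in \eqref{A0}. The second is $O(\sqrt\delta\,h)$ by \eqref{l2} and Proposition \ref{p3}. So
$$\|A-PSP\|\le C\,\frac{\log d}d+o\big(\sqrt{d/n}\big)$$
uniformly in $m$, and this is $o(\sqrt{d/n})$ if $n\log^2d/d^3\to0$. The eigenvalues of $PSP$ interlace those of $S$. By \eqref{interlace}, $\lambda_i(T)$ thus lies between $\lambda_{i-1}(S)$ and $\lambda_{i+1}(S)$ up to $o(\sqrt{d/n})$ for $2\le i\le d-1$. Now apply Proposition \ref{p2}.

\emph{Part 1.} Let $H=PHP$ be symmetric with $\|H\|\le1$, and put $H_0=H-(\tr H/p)P$. The matrix \eqref{diff} has trace $e^tSe-1$. Therefore
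\begin{align*}
\frac1d\,|\tr H(A-PSP)|\le\frac C{\sqrt{nd}}&+\av{|z^2-b|\,|W^tH_0W|}\\
&+\av{y^2}^{1/2}\av{(W^tH_0W)^2}^{1/2}.
\end{align*}
We bound the second term by \eqref{trimH} with $\varepsilon=3/d$. The third is $O(\delta h)$ by \eqref{subH} and Proposition \ref{p3}. Taking the supremum over $H$, we get
$$\frac1d\,\|A-PSP\|_1\le C\,\frac{\sqrt{\log d}}{d^{3/2}}+o\big(\sqrt{d/n}\big)$$
uniformly in $m$, and this is $o(\sqrt{d/n})$ if $n\log d/d^4\to0$. By Lidskii's inequality, $\sum_i|\lambda_i(A)-\lambda_i(PSP)|\le\|A-PSP\|_1$. Compression to $e^\perp$ changes an ESD by $O(1/d)$. Proposition \ref{p2} and the continuity of $w$ complete the proof of this part.

\emph{Part 3.} Fix a unit vector $e$ and put $m=-e$. Let $\Gamma$ be a subset of the unit sphere of $e^\perp$ with $\Prob(W\in\Gamma)=2/d$, to be chosen below. Define $R$ as a function of $U$ by
$$1/R=|Z|\,\id_\Gamma(W)-z,$$
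which is almost surely non-zero. Then $Y_j=|Z_j|(W_j+\id_\Gamma(W_j)e)$. The set $J=\{j:W_j\in\Gamma\}$ has $(2+o_P(1))n/d$ elements. With probability tending to one, $e^\perp$ therefore contains fewer than $n(d-1)/d$ of the $Y_j$. Almost surely, every other subspace of dimension $k<d$ contains at most $k$ of the $Y_j$ with $j\in J$ and at most $k$ with $j\notin J$. So $\Prob(m\in\M)\to1$.

We pass to a subsequence along which $n\log d/d^4$ is bounded away from zero, respectively $n\log^2d/d^3\to\infty$. In both cases $n\ge d^2$ eventually. The estimates below hold with probability tending to one. We first show that
\begin{equation}\label{half}
\av{|b-\tfrac12\id_\Gamma(W)|}=o_P(1/d).
\end{equation}
We have $b_j=\rho_j^2/(q_j+\rho_j^2)$ with $\rho_j=\kappa\id_\Gamma(W_j)+\gamma^tW_j$. Since $\gamma^tT\beta=0$, equation \eqref{tyler} gives
$$\sum_j\frac{(\gamma^tW_j)\rho_j}{q_j+\rho_j^2}=0 .$$
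The terms with $j\notin J$ equal $b_j$. By \eqref{subv}, $\sum_{j\in J}(\gamma^tW_j)^2\le C|\gamma|^2n\log d/d^2$. The Cauchy-Schwarz inequality and $\sum_jb_j=n/d$ now yield
$$\sum_{j\notin J}b_j\le C\sum_{j\in J}|\gamma^tW_j|\sqrt{b_j}\le C|\gamma|\,\frac nd\sqrt{\frac{\log d}d}.$$
For a lower bound we use \eqref{smallball} with $\alpha=0$, a case in which the radii play no role. As $\sum_{j\in J}\varphi(\gamma^tU_j)=o(n)\min(1,|\gamma|^2/d)$, it gives
$$\frac nd\ge\sum_{j\notin J}b_j\ge\frac12\sum_{j\notin J}\varphi(\gamma^tU_j)\ge cn\min(1,|\gamma|^2/d).$$
The last two displays imply $|\gamma|\le C\sqrt{\log d/d}$ and $\sum_{j\notin J}b_j=o(n/d)$. Hence $b_j=\varphi(\kappa)+o(1)$ uniformly in $j\in J$. Then $\sum_jb_j=n/d$ forces $\varphi(\kappa)=\frac12+o_P(1)$, which proves \eqref{half}.

Let $K_j=W_jW_j^t-P/p$ and $B=\E(K_1\mid W_1\in\Gamma)$. The traceless part of \eqref{weighted} is $A-P=d\av{(1-b)(1+y)K}$. The matrix $\frac d2\av{\id_\Gamma(W)K}$ has mean $B$, and its mean squared Frobenius distance from $B$ is at most $d/(2n)$. We bound the contribution of $b-\frac12\id_\Gamma(W)$ by \eqref{half}, \eqref{trim} and \eqref{trimH}, and that of $y$ as in the first two parts. This gives $A-P=d\av K-B+E$ with
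$$\|E\|=O_P\Big(\sqrt{\frac dn}\Big)+o_P\Big(\frac{\log d}d\Big),\qquad\frac{\|E\|_1}d=o_P\Big(\sqrt{\frac dn}+\frac{\sqrt{\log d}}{d^{3/2}}\Big).$$
The error $O(h/d)$ caused by the scaling \eqref{scale} is of smaller order than both bounds. By Proposition \ref{p2} in dimension $p$, the ESD of $\sqrt{nd}\,\av K$ tends to $w$ and its norm tends to $2$. It remains to choose $\Gamma$.

Suppose that $n\log^2d/d^3\to\infty$. Let $\Pi$ be an orthogonal projection of rank two in $e^\perp$, and $\Gamma=\{|\Pi W|^2\ge\tau\}$. The equation $\Prob(W\in\Gamma)=(1-\tau)^{(p-2)/2}=2/d$ gives $\tau\sim2\log d/d$. By symmetry $\Pi B\Pi$ is a multiple of $\Pi$, and the factor is at least $\tau/2-1/p$. Therefore
$$\lambda_2(T)\le\lambda_2(A)\le1-(1+o_P(1))\frac{\log d}d,$$
and $\lambda_2(T^*(m))\to-\infty$ in probability.

Suppose that $n\log d/d^4$ is bounded away from zero. Let $\Pi$ have rank $k=\lfloor p/2\rfloor$, and $\Gamma=\{|\Pi W|^2\ge k/p+\tau\}$. The variable $|\Pi W|^2$ has the beta law with parameters $k/2$ and $(p-k)/2$. Its density at $k/p+x$ is at least $c\sqrt d\exp(-Cdx^2)$ for $|x|\le1/4$, so $\tau\ge c\sqrt{\log d/d}$. By symmetry,
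$$B=a\Big(\Pi-\frac k{p-k}(P-\Pi)\Big),\qquad a\ge\frac\tau k\ge c\,\frac{\sqrt{\log d}}{d^{3/2}}.$$
Thus $\|E\|_1/d=o_P(a)$, and $\sqrt{n/d}\,a\to a_0\in(0,\infty]$ along a further subsequence. If $a_0=\infty$, the ESD of $(A-P)/a$ tends in probability to the uniform law on $\{-1,1\}$, and the ESD of $T^*(m)$ loses all its mass to infinity.

If $a_0<\infty$, the L\'evy distance between the ESDs of $T^*(m)$ and of $N=\sqrt{nd}\,\av K-\sqrt{n/d}\,B$ tends to zero in probability. The norm of $N$ is almost surely bounded, and
$$\frac1p\tr N^2=1+a_0^2-\frac{2n}p\av{W^tBW}+o_P(1).$$
The third term on the right has mean zero and variance $O(na^2/d^3)\to0$. So the second moment of the ESD of $N$ tends to $1+a_0^2$, whereas that of $w$ is $1$. In neither case does the ESD of $T^*(m)$ tend to $w$ in probability.
\end{proof}

\section{Outlook for future research}\label{sec:outlook}

Identity \eqref{weighted} holds whenever the estimator exists, but our stability estimates need $d/n$ to be small. It is natural to expect that a wrong center also acts as a single spike when $d/n\to y\in(0,1)$. This would extend the law of \citet{zcs} to arbitrary centers.

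Three finer questions remain for $d/n\to0$. Theorem \ref{thm1} determines the size of the spike only up to constant factors, so it does not locate $\lambda_d(T^*(m))$ when $\eta(m)$ has the exact order $\sqrt{d/n}$. Theorem \ref{thm2} does not describe the edges when $n\log^2d/d^3$ has a finite positive limit. Finally, we do not know whether the factor $\log^2d$ in $\Delta$ can be removed.

\begin{thebibliography}{99}

\bibitem[Bai and Yin(1988)]{baiyin}
Bai, Z.D., Yin, Y.Q., 1988. Convergence to the semicircle law. Ann. Probab. 16, 863--875.

\bibitem[Davidson and Szarek(2001)]{ds}
Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol.~I. North-Holland, pp. 317--366.

\bibitem[D\"umbgen(1998)]{dumbgen}
D\"umbgen, L., 1998. On Tyler's M-functional of scatter in high dimension. Ann. Inst. Statist. Math. 50, 471--491.

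\bibitem[D\"urre et~al.(2014)]{dvt}
D\"urre, A., Vogel, D., Tyler, D.E., 2014. The spatial sign covariance matrix with unknown location. J. Multivariate Anal. 130, 107--117.

\bibitem[Frahm and Glombek(2012)]{fg}
Frahm, G., Glombek, K., 2012. Semicircle law of Tyler's M-estimator for scatter. Statist. Probab. Lett. 82, 959--964. arXiv:1004.3938.

\bibitem[Franks and Moitra(2020)]{fm}
Franks, C., Moitra, A., 2020. Rigorous guarantees for Tyler's M-estimator via quantum expansion. In: Conference on Learning Theory. arXiv:2002.00071.

\bibitem[Gin\'e and Guillou(2001)]{gg}
Gin\'e, E., Guillou, A., 2001. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. Ann. Inst. H. Poincar\'e Probab. Statist. 37, 503--522.

\bibitem[Goldberg and Jerrum(1995)]{gj}
Goldberg, P.W., Jerrum, M.R., 1995. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn. 18, 131--148.

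\bibitem[Kent and Tyler(1988)]{kt88}
Kent, J.T., Tyler, D.E., 1988. Maximum likelihood estimation for the wrapped Cauchy distribution. J. Appl. Statist. 15, 247--254.

\bibitem[Kent and Tyler(1991)]{kt91}
Kent, J.T., Tyler, D.E., 1991. Redescending M-estimates of multivariate location and scatter. Ann. Statist. 19, 2102--2119.

\bibitem[Lau and Ramachandran(2025)]{lr}
Lau, L.C., Ramachandran, A., 2025. Optimal bounds for Tyler's M-estimator for elliptical distributions. arXiv:2510.13751.

\bibitem[Lepskii(1991)]{lepski}
Lepskii, O.V., 1991. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454--466.

\bibitem[Li et~al.(2022)]{lwyz}
Li, W., Wang, Q., Yao, J., Zhou, W., 2022. On eigenvalues of a high-dimensional spatial-sign covariance matrix. Bernoulli 28, 606--637.

\bibitem[Mar\v{c}enko and Pastur(1967)]{mp}
Mar\v{c}enko, V.A., Pastur, L.A., 1967. Distribution of eigenvalues for some sets of random matrices. Math. USSR-Sb. 1, 457--483.

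\bibitem[Massart(2000)]{massart}
Massart, P., 2000. About the constants in Talagrand's concentration inequalities for empirical processes. Ann. Probab. 28, 863--884.

\bibitem[Romanov et~al.(2023)]{rkn}
Romanov, E., Kur, G., Nadler, B., 2023. Tyler's and Maronna's M-estimators: non-asymptotic concentration results. J. Multivariate Anal. 196, 105184.

\bibitem[Steinhardt et~al.(2018)]{scv}
Steinhardt, J., Charikar, M., Valiant, G., 2018. Resilience: a criterion for learning in the presence of arbitrary outliers. In: Innovations in Theoretical Computer Science.

\bibitem[Tyler(1987)]{tyler}
Tyler, D.E., 1987. A distribution-free M-estimator of multivariate scatter. Ann. Statist. 15, 234--251.

\bibitem[van der Vaart and Wellner(1996)]{vw}
van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

\bibitem[Vershynin(2018)]{vershynin}
Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.

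\bibitem[Wigner(1958)]{wigner}
Wigner, E.P., 1958. On the distribution of the roots of certain symmetric matrices. Ann. of Math. 67, 325--327.

\bibitem[Zhang et~al.(2016)]{zcs}
Zhang, T., Cheng, X., Singer, A., 2016. Mar\v{c}enko-Pastur law for Tyler's M-estimator. J. Multivariate Anal. 149, 114--123.

\end{thebibliography}

\end{document}
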